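\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ve}[1]{\boldsymbol{#1}}

\begin{document}

\title{Pointwise Proofs of Iterative Decoding Performance Bounds for LDPC Codes on Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Two bounds of Hsu and Anastasopoulos on the asymptotic bit error
probability of low-density parity-check (LDPC) ensembles over
memoryless binary-input output-symmetric (MBIOS) channels are given
short proofs in this paper. Each proof takes the expectation of an
elementary inequality between the messages at a single node. The
recursive upper bound for min-sum (MS) decoding holds because the
output of a check node is never smaller than its smallest input. The
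recursive lower bound for sum-product (SP) decoding holds because
$\min(1,ab)\geq\min(1,a)\min(1,b)$ for $a,b\geq 0$. The latter is an
equality on the binary erasure channel (BEC), so no MBIOS channel
gives better SP performance than the BEC with the same uncoded bit
error probability. The proofs use no weight enumerators,
decompositions of densities, or channel degradation, and they also
cover multi-edge type ensembles.
\end{abstract}

\section{Introduction}
\label{intro}

The low-density parity-check (LDPC) codes of Gallager~\cite{Ga62} are
usually decoded by the sum-product (SP) or the min-sum (MS)
algorithm~\cite{Wi96}. On a memoryless binary-input output-symmetric
(MBIOS) channel, density evolution (DE)~\cite{RiUr01,RiShUr01} gives
the average bit error probability of either algorithm after a fixed
number of iterations, in the limit of large codeword length. Since DE
is a recursion on probability distributions, it is useful to have
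bounds that follow a recursion on a single number.

Upper bounds of this kind for SP decoding were obtained
in~\cite{KhMc02,LeTrZiCo05} from the Bhattacharyya parameter. Hsu and
Anastasopoulos~\cite{HsAn06} proved two further theorems. The first
extends the upper bound of~\cite{LeTrZiCo05} to MS decoding. Its proof
reduces the tree code to a smaller codebook by a labeling procedure,
computes the average weight enumerator of that codebook, and applies
the union bound. Bhattad, Rathi and Urbanke~\cite{BhRaUr07} later
derived the bound by showing that $E[e^{-M/2}]$, where $M$ is a
message, is subadditive at an MS check node. They prove this by
splitting double integrals and reducing to two-point densities. A
related check node inequality for nonsymmetric densities appears
in~\cite[Appendix A]{KuRiIy14}.

The second theorem of~\cite{HsAn06} is a recursive lower bound for SP
decoding that is exact on the binary erasure channel (BEC). Its main
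step compares double integrals, region by region, at a variable node
with two inputs, and is followed by induction on the degree. A shorter
route is channel degradation: one shows that every symmetric message
is a degraded output of a BEC with the same error probability (the
erasure decomposition lemma), shows that an SP iteration preserves
degradation, and evaluates the iteration on erasure
channels~\cite{RiShUr01},~\cite[Ch.~4]{RiUr08}.

In this paper, we prove both theorems by replacing these steps with
inequalities that hold for every value of the messages. For MS
decoding, the observation is that a check node outputs at least the
signed minimum of its inputs. We then follow $E[e^{-M/2}]$ as
in~\cite{BhRaUr07}, and bound the exponential of a minimum by a sum,
as is done in~\cite{ArDaSt12,HaEv10} for linear programming decoding.
For SP decoding, we use two standard formulas for the error
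probability, one at each kind of node. The formula in terms of
$\sgn M$ is multiplicative at check nodes, which is Gallager's parity
computation~\cite{Ga62}. The formula in terms of
$\min(1,e^{-M})$~\cite[Sec.~4.1]{RiUr08} is supermultiplicative at
variable nodes, which is the classical bound on the overlap of two
product measures. Thus the theorems and these tools are known, and
our contribution is the shorter argument.

Section~\ref{prelim} fixes the notation and states the three standard
facts that we use, all of which are also used in~\cite{HsAn06}. The MS
bound is proved in Section~\ref{MSA}. The SP bound and the extension
to multi-edge type ensembles are proved in Section~\ref{SPA}, and
Section~\ref{conclusion} concludes.

\section{Preliminaries}
\label{prelim}

Consider an MBIOS channel with conditional density $f(y|x)$, so that
$f(y|0)=f(-y|1)$. For discrete outputs, integrals are read as sums.
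Probabilities are computed under the all-zero codeword. Let
$M_0=\log\bigl(f(Y|0)/f(Y|1)\bigr)$ be the log-likelihood ratio of the
channel output $Y$. A decision by the sign of a message $M$, with ties
broken by a fair coin, has error probability
\begin{align} \label{pe}
P_e(M)\triangleq \Pr(M<0)+\tfrac12\Pr(M=0)=\frac{1-E[\sgn M]}{2},
\end{align}
where $\sgn 0=0$. The uncoded bit error probability of the channel is
$P_0=P_e(M_0)$, and its Bhattacharyya parameter is
\begin{align}
D\triangleq\int\sqrt{f(y|0)f(y|1)}\,dy=E\bigl[e^{-M_0/2}\bigr]\leq 1.
\end{align}

In both decoders, a variable node with channel message $m_0$ and
incoming messages $m_1,\ldots,m_k$ sends $m_v=m_0+m_1+\cdots+m_k$. A
check node with incoming messages $m_1,\ldots,m_k$ sends the message
$m_c$ given by
\begin{align}
m_c&=\Bigl(\prod_{i=1}^k\sgn m_i\Bigr)\min_{1\leq i\leq k}|m_i|
&&\text{(MS)}, \label{ms_rule}\\
\tanh\frac{m_c}{2}&=\prod_{i=1}^k\tanh\frac{m_i}{2}
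&&\text{(SP)}. \label{sp_rule}
\end{align}
An empty product is $1$ and an empty minimum is $+\infty$. With
probability one all messages lie in $(-\infty,+\infty]$, and we set
$e^{-\infty}=0$.

Let $\lambda(x)=\sum_{i\geq1}\lambda_ix^{i-1}$ and
$\rho(x)=\sum_{i\geq1}\rho_ix^{i-1}$ be the edge-perspective variable
and check degree distributions of the ensemble. For either decoder,
the messages on the associated random tree are generated as follows.
Put $V_0=M_0$. For $l\geq1$, draw $i$ with probability $\rho_i$, and
let $C_l$ be the output of a check node fed with $i-1$ copies of
$V_{l-1}$. Then draw $j$ with probability $\lambda_j$, and let $V_l$
be the sum of a copy of $M_0$ and $j-1$ copies of $C_l$. All copies
and degrees are independent. (Our arguments on the tree allow
unbounded degrees, if sums are taken in $[0,\infty]$ with
$0\cdot\infty=0$.) We use the following facts.

\begin{enumerate}
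\item[(F1)] \emph{Reduction to the tree}~\cite{RiUr01,RiShUr01}. As
the codeword length grows, the average error probability of a variable
node message after $l$ iterations tends to $P_e(V_l)$. As
in~\cite{HsAn06}, this limit is called the asymptotic bit error
probability. We write it as $P_l^{MS}$ or $P_l^{SP}$.

\item[(F2)] \emph{Optimality of SP decoding}~\cite{Wi96,RiUr01}. On a
finite tree whose bits are observed through independent MBIOS
channels, the error probability of either decoder does not depend on
the codeword, and SP decoding makes the maximum a posteriori decision
on the root bit of a uniformly chosen codeword. Hence
$P_l^{SP}\leq P_l^{MS}$.

\item[(F3)] \emph{Symmetry of SP
messages}~\cite{RiShUr01},~\cite[Sec.~4.1]{RiUr08}. On such a tree,
fixed or random, the law $g$ of every SP message $M$, including a
channel message, satisfies $g(-dm)=e^{-m}g(dm)$ on $\mathbb{R}$.
Integrating over $m>0$ gives
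\begin{align} \label{symm}
\Pr(M<0)=E\bigl[e^{-M}1_{\{M>0\}}\bigr].
\end{align}
\end{enumerate}

\section{Min-Sum Decoding Performance Analysis}
\label{MSA}

The function $e^{-m/2}$ turns the sum at a variable node into a
product, so only the check node needs an argument.

\begin{lemma} \label{ms_lemma}
Under the MS rule~\eqref{ms_rule}, we have $m_c\geq\min_i m_i$, and
hence
\begin{align} \label{ms_point}
e^{-m_c/2}\leq\sum_{i=1}^k e^{-m_i/2}.
\end{align}
\end{lemma}
\begin{proof}
If no input is negative, then $m_c=\min_i m_i$. If some $m_j$ is
negative, then $m_c\geq-|m_j|=m_j$. For $k\geq1$, the left side
of~\eqref{ms_point} is therefore at most the largest term on the
right. For $k=0$, both sides vanish.
\end{proof}

Taking expectations gives the first theorem of~\cite{HsAn06}.

\begin{theorem} \label{main1}
Consider a $(\lambda,\rho)$ LDPC ensemble on an MBIOS channel with
Bhattacharyya parameter $D$. Let $b_0=z_0=D$, and for $l\geq1$ let
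\begin{align}
b_l=D\,\lambda\bigl(\rho'(1)b_{l-1}\bigr),\qquad
z_l=\lambda\bigl(\rho'(1)z_{l-1}\bigr).
\end{align}
Then $P_l^{SP}\leq P_l^{MS}\leq b_l\leq z_l$ for all $l\geq0$.
\end{theorem}
\begin{proof}
Let $B_l=E[e^{-V_l/2}]$ under MS decoding, so that $B_0=D$. The inputs
of a variable node are independent, a check node has $\rho'(1)$ inputs
on average, and $\lambda$ is nondecreasing on $[0,\infty]$.
Thus~\eqref{ms_point} gives
\begin{align} \label{ms_step}
B_l=D\,\lambda\bigl(E[e^{-C_l/2}]\bigr)
\leq D\,\lambda\bigl(\rho'(1)B_{l-1}\bigr).
\end{align}
Since $D\leq1$, induction yields $B_l\leq b_l\leq z_l$. Finally,
$P_l^{SP}\leq P_l^{MS}\leq\Pr(V_l\leq0)\leq B_l$ by (F2) and Markov's
inequality.
\end{proof}

The bound stated in~\cite[Sec.~3]{HsAn06} is $z_l$. The sharper
recursion~\eqref{ms_step} is the one in~\cite{BhRaUr07}, and
Lemma~\ref{ms_lemma} replaces the whole appendix of that paper. The
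lemma can also be viewed as a one-node form of the reduced codebook
argument of~\cite{HsAn06} and of Wiberg's deviations~\cite{Wi96}.
Because we bounded $\Pr(V_l\leq0)$, the theorem remains true if every
MS tie is counted as an error.

\section{Sum-Product Decoding Performance Analysis}
\label{SPA}

All messages in this section are SP messages unless stated otherwise.
By~\eqref{sp_rule}, the sign of a check node output is the product of
the signs of its inputs. For independent inputs $M_1,\ldots,M_k$,
formula~\eqref{pe} therefore gives
\begin{align} \label{check_eq}
1-2P_e(M_c)=\prod_{i=1}^k\bigl[1-2P_e(M_i)\bigr].
\end{align}
At a variable node we use a different formula for $P_e$, which handles
all degrees at once.

\begin{lemma} \label{var_lemma}
Let $M_0,\ldots,M_k$ be the independent inputs of a variable node of
the tree, and let $M_v$ be their sum. Then
\begin{align} \label{var_eq}
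2P_e(M_v)\geq\prod_{i=0}^k\bigl[2P_e(M_i)\bigr],
\end{align}
with equality if all inputs take values in $\{0,+\infty\}$.
\end{lemma}
\begin{proof}
By~\eqref{symm}, every SP message satisfies
\begin{align} \label{overlap}
2P_e(M)=\Pr(M\leq0)+\Pr(M<0)=E\bigl[\min(1,e^{-M})\bigr].
\end{align}
It remains to take expectations in
\begin{align} \label{sp_point}
\min(1,e^{-M_v})\geq\prod_{i=0}^k\min(1,e^{-M_i}).
\end{align}
This inequality holds because the product is at most $1$ and at most
$\prod_i e^{-M_i}=e^{-M_v}$. It is an equality when each $e^{-M_i}$ is
$0$ or $1$.
\end{proof}

Averaging over the degrees gives the second theorem of~\cite{HsAn06}.

\begin{theorem} \label{main2}
For a $(\lambda,\rho)$ LDPC ensemble on an MBIOS channel with uncoded
bit error probability $P_0$, we have $P_0^{SP}=P_0$ and
\begin{align} \label{sp_step}
2P_l^{SP}\geq2P_0\,\lambda\bigl(1-\rho(1-2P_{l-1}^{SP})\bigr),
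\quad\forall l\geq1.
\end{align}
Equality holds on the BEC.
\end{theorem}
\begin{proof}
From~\eqref{check_eq} we get $2P_e(C_l)=1-\rho(1-2P_{l-1}^{SP})$, and
from~\eqref{var_eq} we get $2P_l^{SP}\geq2P_0\,\lambda(2P_e(C_l))$. On
the BEC every message is $0$ or $+\infty$, so the latter is an
equality.
\end{proof}

Notice that the proof constructs no auxiliary channel and does not
call on the optimality property (F2). The DE equation of the BEC,
which the degradation argument needs as an input, comes out as the
case of equality. Iterating the theorem gives the channel comparison
of~\cite[Sec.~4]{HsAn06}.

\begin{corollary} \label{bec}
For any $(\lambda,\rho)$ LDPC ensemble and any $l\geq0$, the value of
$P_l^{SP}$ on an MBIOS channel with uncoded bit error probability
$P_0$ is at least its value on a BEC with erasure probability
$\epsilon\leq2P_0$.
\end{corollary}
\begin{proof}
Let $x_l$ be the value of $2P_l^{SP}$ on the BEC. By
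Theorem~\ref{main2}, $x_0=\epsilon$ and
$x_l=\epsilon\lambda(1-\rho(1-x_{l-1}))$. The right side is
nondecreasing in $\epsilon$ and $x_{l-1}$ on $[0,1]$, and
$2P_l^{SP}\in[0,1]$ by~\eqref{overlap}. Induction
with~\eqref{sp_step} gives $x_l\leq2P_l^{SP}$.
\end{proof}

None of the node relations requires identically distributed inputs, so
they apply as well to the trees of multi-edge type
ensembles~\cite[Ch.~7]{RiUr08}. Such a tree has edges of finitely many
types, and each bit is sent over one of finitely many MBIOS channels,
the $j$th of which has Bhattacharyya parameter $D_j$ and uncoded bit
error probability $p_j$. A punctured bit uses the BEC with erasure
probability $1$. Let $\lambda_{e,j,\ve{k}}$ be the probability that a
variable node below an edge of type $e$ uses channel $j$ and has $k_t$
child edges of each type $t$. Define $\rho_{e,\ve{k}}$ likewise for
check nodes, and let $\ve{\lambda}$ and $\ve{\rho}$ have the
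components
\begin{align}
\lambda_e(\ve{u};\ve{x})=\sum_{j,\ve{k}}\lambda_{e,j,\ve{k}}\,u_j\prod_t x_t^{k_t},
\qquad
\rho_e(\ve{x})=\sum_{\ve{k}}\rho_{e,\ve{k}}\prod_t x_t^{k_t}.
\end{align}
Write $\ve{\rho}'$ for the Jacobian matrix of $\ve{\rho}$, and
$\ve{P}_l^{MS}$, $\ve{P}_l^{SP}$ for the vectors of root error
probabilities, indexed by edge type.

\begin{corollary} \label{met}
For a multi-edge type ensemble on MBIOS channels, let
$\ve{b}_0=\ve{\lambda}(\ve{D};\ve{1})$ and
$\ve{b}_l=\ve{\lambda}(\ve{D};\ve{\rho}'(\ve{1})\ve{b}_{l-1})$. Then,
componentwise,
\begin{align}
\ve{P}_l^{SP}&\leq\ve{P}_l^{MS}\leq\ve{b}_l, &&\forall l\geq0,
\label{met1}\\
2\ve{P}_l^{SP}&\geq
\ve{\lambda}\bigl(2\ve{p};\ve{1}-\ve{\rho}(\ve{1}-2\ve{P}_{l-1}^{SP})\bigr),
&&\forall l\geq1. \label{met2}
\end{align}
Moreover, no component of $\ve{P}_l^{SP}$ increases if every channel
$j$ is replaced by a BEC with erasure probability
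$\epsilon_j\leq2p_j$.
\end{corollary}
\begin{proof}
Given $e$, $\ve{k}$ and, at a variable node, $j$, the inputs of a node
are independent. Averaging with the weights $\lambda_{e,j,\ve{k}}$ and
$\rho_{e,\ve{k}}$ in the proofs of Theorems~\ref{main1}
and~\ref{main2} gives~\eqref{met1} and~\eqref{met2}, with equality
in~\eqref{met2} when every channel is a BEC. The last claim follows by
the induction of Corollary~\ref{bec}, started from
$2\ve{P}_0^{SP}=\ve{\lambda}(2\ve{p};\ve{1})$, since $\ve{\lambda}$
and $\ve{\rho}$ have nonnegative coefficients.
\end{proof}

\section{Conclusion}
\label{conclusion}

We have derived the two bounds of~\cite{HsAn06} for LDPC ensembles on
MBIOS channels from the message update rules and three standard facts
about decoding on trees. For each decoder, one kind of node is handled
by an exact product formula and the other by a pointwise inequality.
Under MS decoding, the inequality is~\eqref{ms_point} at the check
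nodes, and it gives the upper bound. Under SP decoding, it
is~\eqref{sp_point} at the variable nodes, and it gives the lower
bound together with its exactness on the BEC. Since neither inequality
depends on how the inputs are distributed, the same proofs serve for
irregular and for multi-edge type ensembles.

\end{document}
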